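\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MAE}{\mathrm{MAE}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Exponential Lower Bounds for Network Inference\\ from Grouped Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Hub Model of Zhao and Weko, an unobserved leader assembles each group according to its ties in a latent network. A symmetric network is identifiable when all ties are below one and every node can lead. We show that this guarantee cannot be improved to a sample size polynomial in the number $n$ of nodes. Suppose that leaders are uniform and that ties are at most $1-\delta$, with $\delta\le n^{-2-\gamma}$ for a fixed $\gamma>0$. Then $\delta^{-\Theta(n)}$ groups are necessary and sufficient, in the worst case, to reach any fixed mean absolute error below the trivial value $1/2$. A similar obstruction occurs with high probability in a random two-community network on the circle. If the probabilities of leading are known only to be within a fixed relative error $\varepsilon\in(0,1/2]$ of uniform, deciding whether the communities attract or avoid their own members takes $\exp(\Theta(\varepsilon^4n/\log^2n))$ groups, even when all positions and memberships are given. Both lower bounds involve large groups and ties close to one.
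\end{abstract}

{\bf Keywords:} Hub model, identifiability, minimax lower bound, latent space model, method of moments.

\section{INTRODUCTION}

A weighted network on $n$ nodes is described by a symmetric matrix $A$, whose element $A_{ij}$ is the \textit{tie} between nodes $i$ and $j$. In many studies the ties cannot be measured, and the researcher only records which nodes appear together. Zhao and Weko \cite{ZW} link such grouped data to the network through the \textit{Hub Model}. Node $i$ leads a group with probability $\rho_i$ and then includes each node $j$ with probability $A_{ij}$. The leader, or \textit{hub}, is always in the group but is not marked.

Zhao and Weko prove that the model is identifiable when $A$ is symmetric, its ties are below one, and $\rho$ is positive. Their proof reads each tie from the probabilities of groups with one or two members. Because these groups can be rare, they set the resulting method of moments estimator aside and use maximum likelihood. On simulated networks with up to 50 nodes, they obtain a mean absolute error below $0.02$ from only 100 groups. It is natural to ask whether the hypotheses of their theorem already ensure that a moderate number of groups is enough.

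They do not. As an example, Section \ref{S:Worst} gives two networks on 100 nodes, with uniform $\rho$ and ties at most $0.9999$, such that from $10^9$ groups every estimator has expected mean absolute error above $0.25$ on one of them. The reason is that a hub arrives with close friends from both of two communities. An observer can see which community was invited, but not which community did the inviting.

We determine the cost of this effect, up to constants in the exponent, in two settings. The first is the worst case over ties at most $1-\delta$, with $\rho$ uniform and known. When $n$ and $1/\delta$ are large, any fixed error below $1/2$ requires $\exp(c\min\{n,\delta^{-1/2}\})$ groups. For $\delta\le n^{-2-\gamma}$ it requires $\delta^{-\Theta(n)}$ groups, and the method of moments estimator attains this rate (Theorem \ref{T:Rate}).

The second setting is a latent space model in which each node has a random position on a circle and a random community. We ask whether ties are stronger within or between communities, given that $|n\rho_i-1|\le\varepsilon\le1/2$ for all $i$. With high probability, the number of groups needed is $\exp(\Theta(\varepsilon^4n/\log^2n))$, up to factors polynomial in $n$ (Theorem \ref{T:Random}). In this model, hard networks are the rule.

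To our knowledge, no superpolynomial lower bound has been published for the symmetric Hub Model. Later work reduces the number of hubs by penalization \cite{WZ}, or proves identifiability and consistency without symmetry when some nodes never lead and these nodes separate the hubs \cite{ZBW,He}. The closest lower bounds concern general mixtures of $k$ product distributions. Rabani, Schulman and Swamy \cite{RSS} prove a bound exponential in $k$. Gordon et al.\ \cite{GJMRS} obtain nearly matching upper and lower bounds when $2k-1$ variables each separate all components. These results do not apply here. A Hub Model has as many components as variables, each component is marked by its own element $A_{ii}=1$, and symmetry prevents the components from being chosen separately.

Several of our tools are borrowed. Matching moments is a standard source of lower bounds for mixtures \cite{MV,RSS,WY}. We obtain quadrature weights by the duality argument of Mhaskar, Narcowich and Ward \cite{MNW}. We estimate moments from products of disjoint coordinates, as is done for binomial mixtures \cite{TKV}, and we use a second moment calculation familiar from signal detection \cite{ADH}.

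Section \ref{S:Data} reviews the model and the method of moments estimator. Sections \ref{S:Worst} and \ref{S:Random} treat worst-case and random networks. Section \ref{S:Discussion} discusses co-occurrence statistics and the role of ties close to one.

\section{GROUPED DATA}\label{S:Data}

\subsection{Data Structure}

The data are $T$ independent groups. Each is coded as a vector $G\in\{0,1\}^n$ with distribution
\[
\PP_{A,\rho}(G=g)=\sum_{i=1}^n\rho_i\prod_{j=1}^nA_{ij}^{g_j}(1-A_{ij})^{1-g_j}.
\]
Let $\mathcal A_n(\delta)$ be the set of symmetric matrices with $A_{ii}=1$ and $0\le A_{ij}\le1-\delta$ for $i\ne j$. Let $u=(1/n,\dots,1/n)$. As in \cite{ZW}, we measure error by
\[
\MAE(\hat A,A)=\binom n2^{-1}\sum_{i<j}|\hat A_{ij}-A_{ij}|.
\]
The guess $\hat A_{ij}=1/2$ has error at most $1/2$ and uses no data.

Our lower bounds use Le Cam's two-point method \cite{Tsybakov}. Suppose that $\PP_{A,\rho}$ and $\PP_{A^*,\rho^*}$ have total variation distance at most $\tau$. Then the distributions of $T$ groups share mass at least $1-T\tau$. Hence the two error probabilities of any test sum to at least $1-T\tau$, and any estimator satisfies
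\begin{equation}\label{E:LeCam}
\EE_{A,\rho}\MAE(\hat A,A)+\EE_{A^*,\rho^*}\MAE(\hat A,A^*)\ge(1-T\tau)\,\MAE(A,A^*).
\end{equation}

Throughout, the circle is $\mathbb R/\mathbb Z$ and $e_k(\theta)=e^{2\pi\mathrm ik\theta}$. A trigonometric polynomial has degree at most $K$ if it is a combination of the $e_k$ with $|k|\le K$. We write
\[
s(\theta)=\sin^2(\pi\theta),
\]
which has degree one.

\subsection{Existing Methods}

The proof of identifiability in \cite{ZW} suggests the following estimator. Among the observed groups contained in $\{x,y\}$, let $\hat A_{xy}$ be the fraction equal to $\{x,y\}$. Set $\hat A_{xy}=0$ if there are no such groups. We record its error for later comparison.

\begin{proposition}\label{P:MoM}
Let $A\in\mathcal A_n(\delta)$ and $\rho=u$, and suppose that each node has nonzero ties to at most $d$ other nodes. Then $\EE(\hat A_{xy}-A_{xy})^2\le n/(2T\delta^d)$ for all $x\ne y$.
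\end{proposition}

\begin{proof}
A group is contained in $\{x,y\}$ with probability $q\ge2\delta^d/n$. Its hub is then $x$ or $y$, and in either case the other node is present with conditional probability $A_{xy}$. Given the number $N$ of such groups, the mean squared error is at most $1/(N+1)$. Since $N$ is binomial, $\EE[1/(N+1)]\le1/(Tq)$.
\end{proof}

For dense networks this bound requires exponentially many groups. We next show that in the worst case every other estimator does too.

\section{WORST-CASE NETWORKS}\label{S:Worst}

\subsection{Hiding the Hub}

Let $m\ge2$ and $\lambda>0$. A \textit{ring} consists of $2m$ nodes $i=0,\dots,2m-1$, with positions $\theta_i=i/(2m)$, alternating communities $z_i=(-1)^i$, and ties
\begin{equation}\label{E:Ring}
A_{ij}=\frac1{1+\lambda s(\theta_i-\theta_j)}.
\end{equation}
For $\sigma=\pm1$, let $\mu_\sigma$ be the distribution of the set of absent ring nodes when the hub is uniform among the $m$ nodes of community $\sigma$.

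\begin{lemma}\label{L:Ring}
We have $\mu_+(D)=\mu_-(D)$ whenever $|D|<m$, and $\TV(\mu_+,\mu_-)\le(e\lambda)^m$.
\end{lemma}

\begin{proof}
When $i$ is the hub, the absent set equals $D$ with probability
\[
\frac{\lambda^{|D|}}{Z}\prod_{j\in D}s(\theta_i-\theta_j),
\qquad Z=\prod_j\big(1+\lambda s(\theta_i-\theta_j)\big).
\]
By rotation, $Z$ is the same for all $i$. The product over $D$ is a trigonometric polynomial of degree $|D|$ evaluated at $\theta_i$. If $|D|<m$, its average over any $m$ equally spaced points equals its integral. This proves the first claim.

It follows that the total variation distance is at most the probability that $m$ or more nodes are absent. Node $j$ is absent with probability at most $\lambda s(\theta_i-\theta_j)$, and these numbers sum to $\lambda m$. A union bound over sets of $m$ nodes gives $(\lambda m)^m/m!\le(e\lambda)^m$.
\end{proof}

\subsection{Two Networks with Nearly the Same Groups}

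We now join several rings in two opposite ways.

\begin{theorem}\label{T:Pair}
Let $0<\delta\le1/2$, $m\ge2$ and $n\ge4m$. There are $A,A^*\in\mathcal A_n(\delta)$ with
\[
\MAE(A,A^*)\ge(1-\delta)\Big(1-\frac{6m}n\Big)
\quad\text{and}\quad
\TV(\PP_{A,u},\PP_{A^*,u})\le(2e\delta m^2)^m.
\]
\end{theorem}

\begin{proof}
Form $\lfloor n/(2m)\rfloor$ rings with $\lambda=2\delta m^2$, and leave the remaining nodes isolated. Within a ring, both matrices are given by \eqref{E:Ring}. Distinct nodes of a ring have $s(\theta_i-\theta_j)\ge1/m^2$, so their tie is at most $1/(1+2\delta)\le1-\delta$. For nodes in different rings, set
\[
A_{ij}=(1-\delta)\,\mathbf 1\{z_i=z_j\},\qquad
A^*_{ij}=(1-\delta)\,\mathbf 1\{z_i\ne z_j\}.
\]
Both matrices belong to $\mathcal A_n(\delta)$. They differ by $1-\delta$ on at least $(n-2m)(n-4m)$ ordered pairs, which gives the first inequality.

An isolated hub produces the same group in both models. Condition instead on the hub lying in a given ring. Let $\nu_\sigma$ be the distribution that includes each node of community $\sigma$ in the other rings independently with probability $1-\delta$, and includes no other outside node. The conditional distributions of the group under $A$ and $A^*$ are
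\[
\tfrac12(\mu_+\otimes\nu_++\mu_-\otimes\nu_-)
\quad\text{and}\quad
\tfrac12(\mu_-\otimes\nu_++\mu_+\otimes\nu_-).
\]
Their distance is at most $\TV(\mu_+,\mu_-)$. Apply Lemma \ref{L:Ring} and average over the rings.
\end{proof}

\subsection{Minimax Sample Size}

Let $T_\eta(n,\delta)$ be the least $T$ for which some estimator satisfies $\EE_{A,u}\MAE(\hat A,A)\le\eta$ for all $A\in\mathcal A_n(\delta)$.

\begin{theorem}\label{T:Rate}
Fix $0<\eta<1/2$.
\begin{enumerate}
\item[(a)] There is $c=c(\eta)>0$ such that $\log T_\eta(n,\delta)\ge c\min\{n,\delta^{-1/2}\}$ whenever this minimum is sufficiently large.
\item[(b)] Fix $\gamma>0$. For sufficiently large $n$ and all $0<\delta\le n^{-2-\gamma}$,
\[
\log T_\eta(n,\delta)=\Theta\big(n\log(1/\delta)\big),
\]
with constants depending only on $\eta$ and $\gamma$. The method of moments estimator attains this order.
\end{enumerate}
\end{theorem}

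\begin{proof}
Put $\kappa=(1-2\eta)/4$, and suppose that $\delta\le\kappa$ and $2\le m\le\kappa n/6$. If $T(2e\delta m^2)^m\le\kappa$, then by \eqref{E:LeCam} and Theorem \ref{T:Pair} every estimator has worst-case expected error at least $(1-\kappa)^3/2>\eta$. Therefore
\[
T_\eta(n,\delta)>\kappa\,(2e\delta m^2)^{-m}.
\]
For (a), take $m=\lfloor\min\{\kappa n/6,(12\delta)^{-1/2}\}\rfloor$, so that $2e\delta m^2\le1/2$. For the lower bound in (b), take $m=\lfloor\kappa n/6\rfloor$, so that $2e\delta m^2\le\delta n^2\le\delta^{\gamma/(2+\gamma)}$. For the upper bound, Proposition \ref{P:MoM} shows that $\lceil n\eta^{-2}\delta^{-(n-1)}\rceil$ groups suffice.
\end{proof}

\paragraph{Remarks}
\begin{enumerate}
\item The constant $\eta$ can be arbitrarily close to $1/2$. Thus, if $\delta\le n^{-2}$ and $T=e^{o(n)}$, the minimax error tends to $1/2$. In this range no estimator, including maximum likelihood, has an asymptotically better guarantee than ignoring the data.
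\item The example in the introduction has $n=100$, $m=25$ and $\delta=10^{-4}$. The two matrices differ by $0.9999$ on $2500$ of the $4950$ pairs, and $(2e\delta m^2)^m<2\times10^{-12}$. The stated error follows from \eqref{E:LeCam}.
\end{enumerate}

\section{RANDOM NETWORKS}\label{S:Random}

\subsection{Generating Mechanism}

A ring has equal spacing and strictly alternating communities. We now remove both features. Fix $0<a<b\le1$. Independently give each node a uniform position $\theta_i$ on the circle and a uniform community $z_i\in\{-1,1\}$, and set
\begin{equation}\label{E:Circle}
A_{ij}=\begin{cases}
1-a\,s(\theta_i-\theta_j)&\text{if }z_i=z_j,\\
1-b\,s(\theta_i-\theta_j)&\text{if }z_i\ne z_j.
\end{cases}
\end{equation}
Ties weaken with distance, and they weaken faster between communities. This is a latent space model \cite{HRH}, and a smooth analogue of the geometric block model \cite{GMPS}. Let $A^*$ be obtained by exchanging $a$ and $b$, so that nodes prefer the other community. Almost surely both matrices satisfy the hypotheses of Zhao and Weko, and $\MAE(A,A^*)\to(b-a)/2$ in probability.

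Suppose that a researcher is given $a$, $b$ and all positions and communities, and only has to choose between $A$ and $A^*$. The hub probabilities are known to lie in
\[
\mathcal R_\varepsilon=\Big\{\rho:\ \sum_i\rho_i=1,\ \ |n\rho_i-1|\le\varepsilon\text{ for all }i\Big\}.
\]
Let $T^\circ(\varepsilon)$ be the least number of groups for which some test errs with probability at most $1/4$ under both $\{A,\rho\}$ and $\{A^*,\rho\}$, for every $\rho\in\mathcal R_\varepsilon$. This number depends on the positions and communities.

\begin{theorem}\label{T:Random}
There are constants $c>0$ and $C=C(a,b)$ such that, for any sequence $\varepsilon=\varepsilon_n\in[0,1/2]$, with probability tending to one,
\begin{equation}\label{E:Main}
c\,\frac{\varepsilon^4n}{\log^2n}-\log(4n)\ \le\ \log T^\circ(\varepsilon)\ \le\ C\Big(\frac{\varepsilon^4n}{\log^2n}+\log n\Big).
\end{equation}
Moreover, with probability tending to one there is $\rho^*\in\mathcal R_\varepsilon$ with
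\begin{equation}\label{E:Close}
\TV(\PP_{A,u},\PP_{A^*,\rho^*})\le2n\exp(-c\,\varepsilon^4n/\log^2n).
\end{equation}
\end{theorem}

The proof occupies the next two subsections. For $\sigma=\pm1$ and a point $\omega$ of the circle, let $Q_{\sigma,\omega}$ be the product distribution in which node $j$ is absent with probability $a\,s(\omega-\theta_j)$ if $z_j=\sigma$, and with probability $b\,s(\omega-\theta_j)$ otherwise. Then
\begin{equation}\label{E:Mixture}
\PP_{A,\rho}=\sum_i\rho_iQ_{z_i,\theta_i},\qquad
\PP_{A^*,\rho}=\sum_i\rho_iQ_{-z_i,\theta_i}.
\end{equation}
We will see that detecting frequency $k$ in the position of the hub costs $\exp(\Theta(k^2/n))$ groups, and that the two hypotheses separate at a frequency of order $\varepsilon^2n/\log n$.

\subsection{Lower Bound}

For each group $g$, the function $\omega\mapsto Q_{\sigma,\omega}(g)$ is a trigonometric polynomial. Write it as $\sum_{|k|\le n}q_{\sigma,k}(g)e_k(\omega)$.

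\begin{lemma}\label{L:Fourier}
For all positions and communities, $\sum_g|q_{\sigma,k}(g)|\le e^{-k^2/(2n)}$.
\end{lemma}

\begin{proof}
For $\omega=x+\mathrm iy/(2\pi)$ with $x,y$ real,
\[
|s(\omega)|+|1-s(\omega)|=|\sin\pi\omega|^2+|\cos\pi\omega|^2=\cosh y.
\]
For $h\in[0,1]$ we have $1-hs=(1-h)+h(1-s)$, so $|hs(\omega)|+|1-hs(\omega)|\le\cosh y\le e^{y^2/2}$. Multiplying over the nodes gives $\sum_g|Q_{\sigma,\omega}(g)|\le e^{ny^2/2}$. For every fixed $y$,
\[
q_{\sigma,k}(g)=\int_0^1Q_{\sigma,\omega}(g)\,e_{-k}(\omega)\,dx.
\]
Hence $\sum_g|q_{\sigma,k}(g)|\le e^{ky+ny^2/2}$. Take $y=-k/n$.
\end{proof}

It remains to match the low frequencies. A small change of weights allows each community to imitate the positions of the other.

\begin{lemma}\label{L:Weights}
Let $K$ be an integer with $1\le K\le\varepsilon^2n/(4096\log n)$. With probability at least $1-1/n$, there is $\rho^*\in\mathcal R_\varepsilon$ such that
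\begin{equation}\label{E:Match}
\sum_{i:\,z_i=-\sigma}\rho_i^*\,p(\theta_i)=\frac1n\sum_{i:\,z_i=\sigma}p(\theta_i)
\end{equation}
for both signs $\sigma$ and all trigonometric polynomials $p$ of degree at most $K$.
\end{lemma}

\begin{proof}
It suffices to treat real $p$. We use Bernstein's inequality for trigonometric polynomials \cite[Chapter X]{Zygmund}: if $f$ has degree at most $k$, then $\|f'\|\le2\pi k\|f\|$ in both $L^1$ and $L^\infty$.

Divide the circle into $L=16K$ equal arcs. By the Chernoff bound, a given arc contains fewer than $n/(4L)$ nodes of a given community with probability at most $e^{-n/(16L)}\le n^{-2}$. Suppose that none of these $32K$ events occurs. On each arc $I$ we have $\min_I|p|\ge L\int_I|p|-\int_I|p'|$. Therefore, for both signs,
\begin{equation}\label{E:MZ}
\sum_{i:\,z_i=-\sigma}|p(\theta_i)|\ge\frac n{4L}\big(L\|p\|_1-\|p'\|_1\big)\ge\frac n8\|p\|_1.
\end{equation}

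Next let $W=\sum_{|k|<2K}\min\{1,2-|k|/K\}\,e_k$ be the de la Vall\'ee Poussin kernel. Its coefficients lie in $[0,1]$ and sum to $3K$, so $\|W\|_\infty\le3K$ and $\int W^2\le3K$. Put $S(x)=\sum_iz_iW(\theta_i-x)$. For fixed $x$, Bernstein's tail bound for independent centered variables gives
\[
\PP\Big(|S(x)|>\frac{\varepsilon n}{16}\Big)\le2\exp\Big(-\frac{(\varepsilon n/16)^2}{8Kn}\Big)\le2n^{-2}.
\]
Suppose that $|S|\le\varepsilon n/16$ at all $L$ endpoints of the arcs. Every point is within $1/(32K)$ of an endpoint, and $\|S'\|_\infty\le4\pi K\|S\|_\infty$. Thus $\|S\|_\infty\le\varepsilon n/16+(\pi/8)\|S\|_\infty$, and so $\|S\|_\infty\le\varepsilon n/8$. Convolution with $W$ leaves $p$ unchanged, which gives
\begin{equation}\label{E:Discrepancy}
\Big|\sum_iz_ip(\theta_i)\Big|=\Big|\int p(x)S(x)\,dx\Big|\le\frac{\varepsilon n}8\|p\|_1.
\end{equation}
The excluded events have total probability at most $64K/n^2\le1/n$.

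Fix $\sigma$. By \eqref{E:MZ} and \eqref{E:Discrepancy}, the map
\[
\big(p(\theta_i)\big)_{i:\,z_i=-\sigma}\ \longmapsto\ \sum_{i:\,z_i=\sigma}p(\theta_i)-\sum_{i:\,z_i=-\sigma}p(\theta_i)
\]
is a well-defined linear functional of norm at most $\varepsilon$ on a subspace of $\ell^1$. By the Hahn--Banach theorem, it equals $\sum_{i:\,z_i=-\sigma}\xi_ip(\theta_i)$ for some numbers with $|\xi_i|\le\varepsilon$. Do this for both signs and set $\rho_i^*=(1+\xi_i)/n$. Then \eqref{E:Match} holds, and the case $p=1$ shows that $\sum_i\rho_i^*=1$.
\end{proof}

We now prove \eqref{E:Close} with $c=1/(2\cdot4096^2)$. Let $K=\lfloor\varepsilon^2n/(4096\log n)\rfloor$. If $K=0$, the right side of \eqref{E:Close} exceeds one and there is nothing to prove. Otherwise take $\rho^*$ from Lemma \ref{L:Weights}. By \eqref{E:Mixture},
\[
\PP_{A,u}-\PP_{A^*,\rho^*}=\sum_{\sigma=\pm1}\sum_{|k|\le n}d_{\sigma,k}\,q_{\sigma,k},\qquad
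d_{\sigma,k}=\frac1n\sum_{i:\,z_i=\sigma}e_k(\theta_i)-\sum_{i:\,z_i=-\sigma}\rho_i^*e_k(\theta_i).
\]
Here $d_{\sigma,k}=0$ for $|k|\le K$, and $|d_{+,k}|+|d_{-,k}|\le2$ for all $k$. Lemma \ref{L:Fourier} bounds the total variation distance by $2n\,e^{-(K+1)^2/(2n)}$, which proves \eqref{E:Close}. A test with both errors at most $1/4$ needs $T\cdot\TV\ge1/2$. This gives the lower bound in \eqref{E:Main}.

\subsection{A Matching Test}

We first construct an unbiased statistic for each frequency.

\begin{lemma}\label{L:Statistic}
There is $C_0=C_0(a,b)\ge1$ for which the following holds with probability tending to one. For every integer $0\le k\le n/25$ there is a statistic $Y_k(G)$ such that, under every $Q_{\sigma,\omega}$,
\[
\EE Y_k=\sigma e_k(\omega),\qquad \EE|Y_k|^2\le C_0\,e^{50C_0k^2/n}.
\]
The statistic $Y_0$ is real.
\end{lemma}

\begin{proof}
Consider the three closed arcs of length $1/6$ centered at $0$, $1/3$ and $2/3$. With probability tending to one, each contains at least $n/24$ nodes of each community. Form $J=\lfloor n/24\rfloor$ disjoint blocks of six nodes, with one node of each community from each arc.

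Fix a block and a community $z$, and consider the three nodes $j$ of that community in the block. Their functions $\omega\mapsto s(\omega-\theta_j)$ form a basis for the trigonometric polynomials of degree at most one, because three distinct points of a circle are not collinear. Choose real $\alpha_j$ and complex $\beta_j$ with
\[
\sum_j\alpha_js(\omega-\theta_j)=1,\qquad\sum_j\beta_js(\omega-\theta_j)=e_1(\omega).
\]
The arcs are compact and disjoint, so these coefficients are bounded by an absolute constant. Put $U_z=\sum_j\alpha_j(1-G_j)$ and $V_z=\sum_j\beta_j(1-G_j)$, and define
\[
U=\frac{U_+-U_-}{a-b},\qquad V=\frac{V_++V_-}{a+b}.
\]
Under $Q_{\sigma,\omega}$ we have $\EE U=\sigma$ and $\EE V=e_1(\omega)$. Also $|U|^2,|V|^2\le C_0$ for a suitable constant, and different blocks are independent.

Let $Y_0$ be the statistic $U$ of the first block. For large $n$ we have $J-1\ge n/25$. For $k\ge1$, the other blocks therefore contain $k$ disjoint batches of at least $n/(50k)$ blocks each. The average of $V$ over a batch has mean $e_1(\omega)$ and second absolute moment at most $1+50C_0k/n$. Let $Y_k$ be the product of $Y_0$ and these $k$ averages. Both claims follow from independence.
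\end{proof}

Next we find a place where one community outnumbers the other by more than any $\rho\in\mathcal R_\varepsilon$ can offset. We use the normalized Fej\'er kernel
\[
F(\theta)=\Big(\frac{\sin\pi K\theta}{K\sin\pi\theta}\Big)^2=\sum_{|k|<K}f_ke_k(\theta),\qquad f_k=\frac1K\Big(1-\frac{|k|}K\Big).
\]
It satisfies $\sum_kf_k=1$, $\int F=1/K$, and $0\le F(\theta)\le\min\{1,(2K\theta)^{-2}\}$ for $|\theta|\le1/2$.

\begin{lemma}\label{L:Imbalance}
Let $n^{-1/4}\sqrt{\log n}\le\varepsilon\le1/2$ and $K=\lceil64\varepsilon^2n/\log n\rceil$. With probability tending to one, there is a point $x$ with
\begin{equation}\label{E:Imbalance}
\sum_i(z_i-\varepsilon)F(\theta_i-x)\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Note that $64\sqrt n\le K\le128\varepsilon^2n/\log n$. Take $N=\lfloor K/4\rfloor$ disjoint half-open arcs $I_1,\dots,I_N$ of length $4/K$, with centers $x_1,\dots,x_N$. Let $\Pi_0$ be the actual distribution of the positions and communities. Let $\Pi_l$ have density
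\[
\Lambda_l=\prod_i\big(1+2\varepsilon z_i\mathbf 1\{\theta_i\in I_l\}\big)
\]
with respect to $\Pi_0$. Under $\Pi_l$ the nodes remain independent with uniform positions, and $\EE[z_i\mid\theta_i]=2\varepsilon\mathbf 1\{\theta_i\in I_l\}$.

The integral of $F$ outside $[-2/K,2/K]$ is at most $1/(4K)$. Under $\Pi_l$, the sum in \eqref{E:Imbalance} at $x=x_l$ therefore has mean at least
\[
n\Big(2\varepsilon\cdot\frac3{4K}-\frac\varepsilon K\Big)=\frac{\varepsilon n}{2K},
\]
and its variance is at most $9n/(4K)$. By Chebyshev's inequality, it falls below $\varepsilon n/(4K)$ with probability at most $36K/(\varepsilon^2n)=O(1/\log n)$. Since $\varepsilon n/(4K)\to\infty$, the required point exists with probability tending to one under $\bar\Pi=N^{-1}\sum_{l=1}^N\Pi_l$.

Under $\Pi_0$ we have $\EE\Lambda_l\Lambda_{l'}=1$ for $l\ne l'$, and $\EE\Lambda_l^2=(1+16\varepsilon^2/K)^n\le n^{1/4}$. The density of $\bar\Pi$ thus has variance at most $n^{1/4}/N\to0$. Hence $\TV(\bar\Pi,\Pi_0)\to0$, and the conclusion also holds under $\Pi_0$.
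\end{proof}

We can now prove the upper bound in \eqref{E:Main}. The quantity $T^\circ(\varepsilon)$ is nondecreasing in $\varepsilon$, and $\varepsilon^4n/\log^2n=1$ at $\varepsilon=n^{-1/4}\sqrt{\log n}$. We may therefore assume that $\varepsilon$ is at least this value. Take $K$ and $x$ from Lemma \ref{L:Imbalance}, and note that $K\le n/25$ for large $n$. With $Y_{-k}=\overline{Y_k}$, define the real statistic
\[
Y=\sum_{|k|<K}f_k\,e_k(-x)\,Y_k.
\]
Under $Q_{\sigma,\omega}$ it has mean $\sigma F(\omega-x)$. By convexity, its second moment is at most $M=C_0e^{50C_0K^2/n}$. For every $\rho\in\mathcal R_\varepsilon$, equations \eqref{E:Mixture} and \eqref{E:Imbalance} give
\[
\EE_{A,\rho}Y=-\EE_{A^*,\rho}Y=\sum_i\rho_iz_iF(\theta_i-x)\ge\frac1n\sum_i(z_i-\varepsilon)F(\theta_i-x)\ge\frac1n.
\]
Choose $A$ if the average of $Y$ over the observed groups is positive, and $A^*$ otherwise. By Chebyshev's inequality, both errors are at most $1/4$ when $T\ge4n^2M$. Since $K^2/n=O(\varepsilon^4n/\log^2n)$, the proof of Theorem \ref{T:Random} is complete. \hfill$\square$

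\paragraph{Remarks}
\begin{enumerate}
\item The lower bound carries over to estimation. Fix $\varepsilon>0$ and let $\log T=o(n/\log^2n)$. By \eqref{E:LeCam} and \eqref{E:Close}, for almost all networks in the model, every estimator has expected error at least $(b-a)/4-o(1)$ at $\{A,u\}$ or at $\{A^*,\rho^*\}$.
\item By \eqref{E:Main}, polynomially many groups suffice for the test, with high probability, if and only if $\varepsilon=O(n^{-1/4}\log^{3/4}n)$. For large $n$, an uncertainty of one percent in the hub probabilities is already too much.
\end{enumerate}

\section{DISCUSSION}\label{S:Discussion}

\subsection{Co-occurrence}

Zhao and Weko motivate the Hub Model by the shortcomings of the co-occurrence matrix and the half weight index. Both are computed from two nodes at a time. The next example shows that looking at nearly half of the nodes at a time can also fail, even with unlimited data.

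\begin{proposition}
Let $n\ge4$ be even, and take $\theta_i=i/n$ and $z_i=(-1)^i$ in \eqref{E:Circle}. Then $\PP_{A,u}$ and $\PP_{A^*,u}$ have the same marginal distribution on every set of fewer than $n/2$ nodes.
\end{proposition}

\begin{proof}
Under $Q_{\sigma,\omega}$, the probability of an event involving $k$ nodes is a trigonometric polynomial in $\omega$ of degree at most $k$. For $k<n/2$, it has the same average over the positions of the two communities. Now apply \eqref{E:Mixture}.
\end{proof}

\subsection{Ties Close to One}

Lemma \ref{L:Ring} exhibits one network on which two disjoint sets of hubs produce almost the same groups. With ties at most $1-\delta$ and $\delta$ small, it achieves distance $\exp(-c\delta^{-1/2})$. One might hope for a better device that gives an exponentially small distance in $n$ with $\delta$ fixed. Symmetry rules this out.

\begin{theorem}\label{T:Margin}
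Let $0<\delta\le1/2$, $A\in\mathcal A_n(\delta)$ and $r=\lceil\log(4n)/(2\sqrt\delta)\rceil$. For all hub probabilities $\rho$ and $\rho^*$,
\[
\TV(\PP_{A,\rho},\PP_{A,\rho^*})\ge\tfrac12\,(4n)^{-r}\,\delta^{r(r+1)}\,\|\rho-\rho^*\|_\infty.
\]
\end{theorem}

\begin{proof}
Assume $\rho\ne\rho^*$. Put $w=(\rho-\rho^*)/\|\rho-\rho^*\|_\infty$ and choose $x$ with $|w_x|=1$. Let $B_{ij}=1-A_{ij}$ and $B_D(i)=\prod_{j\in D}B_{ij}$. This is the probability that hub $i$ omits all of $D$, and it vanishes when $i\in D$. With $\Delta=\TV(\PP_{A,\rho},\PP_{A,\rho^*})/\|\rho-\rho^*\|_\infty$, we have
\begin{equation}\label{E:Absent}
\Big|\sum_iw_iB_D(i)\Big|\le\Delta\quad\text{for every set }D.
\end{equation}
We extend this bound to powers of column $x$. For $x\notin D$ and $0\le k\le r$, define
\[
M_k(D)=\sum_iw_iB_{ix}^kB_D(i),\qquad h_k=\max\{|M_k(D)|:\ x\notin D,\ |D|\le r-k\},
\]
with $0^0=1$. Then $h_0,h_1\le\Delta$. For $1\le k<r$ and $|D|\le r-k-1$, consider
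\[
\Sigma=\sum_{i,l}w_iw_l\,B_{ix}^k\,B_D(i)\,B_D(l)\,B_{il}.
\]
Only $i,l\notin D$ contribute. By symmetry, $B_D(l)B_{il}=B_{D\cup\{i\}}(l)$. Summing first over $l$ and using \eqref{E:Absent} gives $|\Sigma|\le n\Delta$. Summing first over $i$ gives
\[
\Sigma=w_xB_D(x)M_{k+1}(D)+\sum_{l\notin D\cup\{x\}}w_lB_D(l)\,M_k(D\cup\{l\}).
\]
Since $B_D(x)\ge\delta^r$, we obtain $h_{k+1}\le n\delta^{-r}(\Delta+h_k)$. By induction, $h_k\le(2n\delta^{-r})^k\Delta$ for all $k\le r$.

Let $P$ be the Chebyshev polynomial of degree $r$ for the interval $[\delta,1]$, scaled so that $P(0)=1$. On this interval,
\[
|P|\le2\Big(\frac{1-\sqrt\delta}{1+\sqrt\delta}\Big)^r\le2e^{-2r\sqrt\delta}\le\frac1{2n}.
\]
Its roots lie in $[\delta,1]$, so the absolute values of its coefficients sum to at most $(2/\delta)^r$. As $B_{xx}=0$ and $B_{ix}\in[\delta,1]$ for $i\ne x$,
\[
\frac12\le\Big|\sum_iw_iP(B_{ix})\Big|\le(2/\delta)^r(2n\delta^{-r})^r\Delta.\qedhere
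\]
\end{proof}

The factor in Theorem \ref{T:Margin} is $\exp(-O(\delta^{-1}\log(1/\delta)\log^2n))$. Consequently, if two disjoint sets of hubs in one symmetric network produce groups at distance $\exp(-n^{\Omega(1)})$, then some tie is within $n^{-\Omega(1)}$ of one. The theorem compares models with the same $A$, so it is not an upper bound for estimating an unknown network.

\section{CONCLUSION}

Symmetry makes the Hub Model identifiable, but it does not make the network estimable from polynomially many groups. For uniform hubs and ties at most $1-\delta$ with $\delta\le n^{-2-\gamma}$, the worst-case sample size is $\delta^{-\Theta(n)}$. In that range, using groups with more than two members can improve only the constant in the exponent. For random two-community networks on the circle, with a fixed relative uncertainty in the hub probabilities, choosing between just two candidate networks takes $\exp(\Theta(n/\log^2n))$ groups.

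Any general guarantee for the EM algorithm or for maximum likelihood at polynomial sample sizes must therefore assume more than identifiability does. We have not determined whether the bound $\exp(c\delta^{-1/2})$ of Theorem \ref{T:Rate} has the correct dependence on $\delta$ when $\delta$ is much larger than $n^{-2}$.

\begin{thebibliography}{99}

\bibitem{ADH} Arias-Castro, E., Donoho, D.~L., and Huo, X. \emph{Near-optimal detection of geometric objects by fast multiscale methods}, IEEE Transactions on Information Theory, 51:2402--2425 (2005).

\bibitem{GMPS} Galhotra, S., Mazumdar, A., Pal, S., and Saha, B. \emph{The geometric block model}, AAAI Conference on Artificial Intelligence (2018).

\bibitem{GJMRS} Gordon, S.~L., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L.~J. \emph{Identification of mixtures of discrete product distributions in near-optimal sample and time complexity}, arXiv:2309.13993 (2023).

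\bibitem{He} He, Z., Zhao, Y., Bickel, P., Weko, C., Cheng, D., and Wang, J. \emph{Network inference using the hub model and variants}, Journal of the American Statistical Association, 119:1264--1273 (2024).

\bibitem{HRH} Hoff, P.~D., Raftery, A.~E., and Handcock, M.~S. \emph{Latent space approaches to social network analysis}, Journal of the American Statistical Association, 97:1090--1098 (2002).

\bibitem{MNW} Mhaskar, H.~N., Narcowich, F.~J., and Ward, J.~D. \emph{Spherical Marcinkiewicz--Zygmund inequalities and positive quadrature}, Mathematics of Computation, 70:1113--1130 (2001).

\bibitem{MV} Moitra, A. and Valiant, G. \emph{Settling the polynomial learnability of mixtures of Gaussians}, IEEE Symposium on Foundations of Computer Science (2010).

\bibitem{RSS} Rabani, Y., Schulman, L.~J., and Swamy, C. \emph{Learning mixtures of arbitrary distributions over large discrete domains}, Innovations in Theoretical Computer Science (2014), arXiv:1212.1527.

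\bibitem{TKV} Tian, K., Kong, W., and Valiant, G. \emph{Learning populations of parameters}, Advances in Neural Information Processing Systems (2017).

\bibitem{Tsybakov} Tsybakov, A.~B. \emph{Introduction to Nonparametric Estimation}, Springer (2009).

\bibitem{WZ} Weko, C. and Zhao, Y. \emph{Penalized component hub models}, arXiv:1808.10563.

\bibitem{WY} Wu, Y. and Yang, P. \emph{Optimal estimation of Gaussian mixtures via denoised method of moments}, Annals of Statistics, 48:1981--2007 (2020).

\bibitem{ZBW} Zhao, Y., Bickel, P., and Weko, C. \emph{Identifiability and consistency of network inference using the hub model and variants}, arXiv:2004.09709 (2020).

\bibitem{ZW} Zhao, Y. and Weko, C. \emph{Network inference from grouped data}, arXiv:1609.03211 (2016). Published as \emph{Network inference from grouped observations using hub models}, Statistica Sinica, 29:225--244 (2019).

\bibitem{Zygmund} Zygmund, A. \emph{Trigonometric Series}, second edition, Cambridge University Press (1959).

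\end{thebibliography}
\end{document}
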